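# Consistent estimation and averaging of Poisson regressions in proportional and higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how many covariates a possibly misspecified, non-sparse Poisson regression can contain before its individual coefficients cease to be consistently estimable. For Poisson counts with bounded means and bounded quasi-true linear predictors, we estimate every normalized linear functional of the quasi-true predictor consistently, for every fixed design. In the same setting, with up to $\exp(\sqrt n)$ candidate models, our averaging weights attain the least population Kullback–Leibler divergence up to $o(n)$. For i.i.d. data with well-conditioned covariates, bounded fourth moments and a coefficient vector of bounded norm, the dimension $p$ may be any fixed multiple of $n$, and the distributions of the response and the covariates may be unknown. If the covariates are also sub-exponential, uniform consistency over all such classes is possible exactly when $p\le n^{1+o(1)}$. The main tool extends the Stein–Chen correction to arbitrary nonlinear statistics. We obtain no useful rate of convergence, and show that no polynomial rate is possible uniformly over fixed designs.

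**JEL Classification:** C13, C25, C52, C55

**Keywords:** Bias correction; Consistency; Incidental parameters; Model averaging; Poisson regression; Proportional dimension

## 1 Introduction

Empirical work on counts, such as patents, usually centers on a few coefficients of a Poisson regression that also contains many controls (Hausman et al., 1984; Gourieroux et al., 1984). The regression is seldom believed to be correct. Its coefficients are then read as quasi-true parameters, which minimize the Kullback–Leibler (KL) divergence from the true distribution (White, 1982). Every added control is another parameter to estimate, so one would like to know how many the data can support.

Zou et al. (2022) study this question for averages of $S$ Poisson regressions with $p$ covariates and $n$ observations. They choose weights with an unbiased criterion derived from the Stein–Chen identity (Chen, 1975; Hudson, 1978). Their consistency theorem requires a correct candidate and $Sp^2/n\to0$, and they leave $p>n$ open. Maximum likelihood cannot be pushed to $p$ proportional to $n$. With group dummies and groups of fixed size, for example, it fails to exist with probability tending to one.

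Two lines of research deal with many covariates without sparsity. The first expands the estimator around its limit (Portnoy, 1988; He and Shao, 2000) and removes bias by the jackknife, the iterated bootstrap or higher-order orthogonality (Lin et al., 2024; Koltchinskii, 2022; Bonhomme et al., 2026). It needs a consistent preliminary fit, which is unavailable in proportional dimension. The second allows proportional dimension but restricts the covariates. They are Gaussian in Sur and Candès (2019) and Bellec (2022), and Gaussian or subject to universality conditions in Chen et al. (2024). The finite-sample analysis of the Poisson likelihood estimator by Lerasle and Roche (2026) also uses a Gaussian design.

We show that consistency needs neither a consistent preliminary fit nor a model for the covariates. There are two main contributions.

First, we treat fixed designs with Poisson responses. If the means and the quasi-true linear predictors are bounded, every normalized linear functional of the quasi-true predictor is consistently estimable, with no condition on dimension or leverage. This includes each coefficient of a well-conditioned design, even when $p=n$. If $\log S\le\sqrt n$, we also estimate the KL-optimal average of the candidates in the same sense, whether or not one of them is correct.

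Second, we treat i.i.d. sampling, where the Poisson distribution is not needed. For well-conditioned covariates, bounded fourth moments and a bounded coefficient vector, every coefficient is consistently estimable when $p\le\kappa n$, for any fixed $\kappa$. For sub-exponential covariates the range extends to $p\le n^{1+o(1)}$, and a reduction to Verzelen and Gassiat (2018) shows that this is the exact limit for Poisson regression. The positive results also cover logistic regression.

The closest precedents estimate polynomial approximations without bias. This idea was developed for separable functionals by Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2016). Kong and Valiant (2018) use it to estimate the attainable prediction error when $p>n$, in linear models and in Gaussian logistic models; see also Robins et al. (2008). Our sub-exponential result is a nonlinear version of their method. For general designs that argument breaks down, because intermediate fitted values may have heavy tails.

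We replace polynomials by a replication lemma. It shows that overlapping subsamples can imitate any number of independent samples at the cost of only doubling the data. The lemma draws on Poisson thinning (Oliveira et al., 2022) and on extrapolation in the style of Cook and Stefanski (1994). For the special statistic that indicates an empty cell, such extrapolation is the subject of Good and Toulmin (1956) and Orlitsky et al. (2016).

Section 2 describes the method, Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Model setup and estimation

### 2.1 Quasi-true parameters and their averages

Let $y_1,\dots,y_n$ be independent Poisson variables with mean vector $\mu$, and let $X$ be a nonrandom $n\times p$ matrix. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

Candidate $s\in\{1,\dots,S\}$ uses some columns of $X$. Let $H_s$ be the orthogonal projection onto their span. The quasi-true predictor $\eta_s^*=X\beta_s^*$ is the vector in that span satisfying
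$$H_s\{\mu-\exp(\eta_s^*)\}=0.\tag{1}$$
For $w$ in the unit simplex $\mathcal W$, put $\eta^*(w)=\sum_sw_s\eta_s^*$ and
$$\mathrm{KL}^*(w)=\sum_{i=1}^n\left\{\mu_i\log\mu_i-\mu_i+e^{\eta_i^*(w)}-\mu_i\eta_i^*(w)\right\},\qquad \xi_n=\min_{w\in\mathcal W}\mathrm{KL}^*(w).$$
By strict convexity, all minimizers give the same predictor $\eta^\circ$. If some candidate is correct, then $\eta^\circ=\log\mu$.

Our targets are the functionals $b^{\mathrm T}\eta/n$ with $\|b\|^2\le n$. They include coefficients. If $\lambda_{\min}(X^{\mathrm T}X/n)\ge c_0>0$, $\eta=X\beta$ and $\|a\|=1$, then $c_0^{1/2}a^{\mathrm T}\beta$ has this form, with $b=c_0^{1/2}X(X^{\mathrm T}X/n)^{-1}a$.

### 2.2 Bias removal by overlapping subsamples

We view the data as a Poisson process on a space $\mathcal Z$ with finite intensity $\nu$. For a fixed design, $\mathcal Z=\{1,\dots,n\}$ and $\nu=\mu$.

A *rule* consists of a finite measure space $(\Omega,\lambda)$ of marks and a function $g$ of a Poisson process on $\mathcal Z\times\Omega$ with intensity $\nu\otimes\lambda$. Its *exposure* is $t=\lambda(\Omega)$. If $t\le1$, the rule can be computed from the data: keep each event with probability $t$ and give it an independent mark with law $\lambda/t$. Rules on disjoint mark spaces are independent, and their exposures add.

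Now add a second mark in a cube $Q=[0,1+\delta]^k$ with Lebesgue measure. A *window* is a translate $A\subset Q$ of the unit cube. Let $g[A]$ be the value of $g$ on the events whose second mark lies in $A$. It has the same law as $g$.

A *replication scheme* consists of a cube of volume at most 2, finitely many real weights $c_\omega$ that sum to one, and windows $A_{\omega,1},\dots,A_{\omega,K}$ for each $\omega$. For a function $\phi$, define
$$\bar g_\omega=\frac1K\sum_{l=1}^Kg[A_{\omega,l}],\qquad \phi\langle g\rangle=\sum_\omega c_\omega\,\phi(\bar g_\omega).\tag{2}$$
The rule $\phi\langle g\rangle$ has at most twice the exposure of $g$. For the identity function, $\mathrm E\,\mathrm{id}\langle g\rangle=\mathrm Eg$.

**Lemma 1** *Let $v,\epsilon>0$, and let $\Phi$ be a finite set of smooth, compactly supported functions on $\mathbb R$. There is a replication scheme, depending only on $(v,\epsilon,\Phi)$, such that*
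$$|\mathrm E\,\phi\langle g\rangle-\phi(\mathrm Eg)|\le\epsilon$$
*for every $\phi\in\Phi$, every $(\mathcal Z,\nu)$ and every real-valued rule $g$ with $\mathrm{Var}(g)\le v$.*

*Proof.* See Appendix A.1.

The essential point is that the exposure only doubles, however large $v$ is. With disjoint subsamples, a larger variance would call for more subsamples, and smaller subsamples would raise the variance again.

The lemma is related to the Stein–Chen identity as follows. The covariance of two statistics computed on overlapping windows is a power series in the overlap. If one statistic is linear in the counts, the series is linear, and its slope at full overlap determines it. That slope gives the penalty of Zou et al. (2022). If both statistics are nonlinear, the whole series must be extrapolated to zero overlap.

### 2.3 The estimator and the weight choice criterion

Fix a bound $B>0$ and an accuracy $\epsilon\in(0,1]$. Choose a smooth function $\rho$ with $\rho=\exp$ on $[-B,B]$, with $\rho(u)=u$ for large $|u|$, and with $0<\alpha\le\rho'\le\Lambda$. Choose $k_*$ such that $(1-\alpha/\Lambda)^{k_*}B\le\epsilon/2$, and put $t=2^{-k_*-2}$.

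Starting from $g_0=0$, define
$$g_{k+1}=\mathrm{id}\langle g_k\rangle+\Lambda^{-1}H_s\left\{t^{-1}y^{(k)}-\rho\langle g_k\rangle\right\},\qquad \widehat\eta_s=g_{k_*}.\tag{3}$$
Here $y^{(k)}$ is the count vector of a new mark space of exposure $t$. Step $k$ uses the scheme of Lemma 1 for $\rho-\mathrm{id}$, with accuracy $\alpha\epsilon/2$ and the variance bound $v_k$ given in Appendix A.2. The schemes do not depend on $s$, so all candidates share the same marks. The total exposure is at most $(2^{k_*}-1)t\le1/4$.

To choose weights, let $\widehat\eta(w)=\sum_sw_s\widehat\eta_s$. Let $\phi_1$ and $\phi_2$ be smooth and compactly supported, equal on $[-B,B]$ to $\exp$ and $\mathrm{id}$ respectively. Take the scheme of Lemma 1 for these two functions, with accuracy $\epsilon$ and variance bound $v_{k_*}$. With a new count vector $y'$ of exposure $1/2$, set
$$\mathcal C(w)=\mathbf 1^{\mathrm T}\phi_1\langle\widehat\eta(w)\rangle-2y'^{\mathrm T}\phi_2\langle\widehat\eta(w)\rangle.\tag{4}$$
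The weight vector $\widehat w$ minimizes $\mathcal C$ over the points of $\mathcal W$ whose coordinates are multiples of $1/m$, where $m=\lceil1/\epsilon\rceil$.

## 3 Asymptotic properties

### 3.1 Consistency for arbitrary fixed designs

**Condition 1** *For each candidate, (1) has a solution, and $\max_{i,s}|\eta^*_{s,i}|\le B$. Moreover, $\max_i\mu_i\le e^B$.*

This is essentially inequality (20) in Condition 6 of Zou et al. (2022). It does not restrict $p/n$, the leverages or the form of the misspecification.

**Theorem 1** *There is a constant $L$, depending only on $(B,\epsilon)$, such that for every $n$, every design and all Poisson responses satisfying Condition 1,*
$$\|\mathrm E\widehat\eta_s-\eta_s^*\|\le\epsilon\sqrt n,\qquad \mathrm{Var}(b^{\mathrm T}\widehat\eta_s)\le L\|b\|^2\quad\text{for all }b\in\mathbb R^n.$$
*Consequently,*
$$\sup_{\|b\|^2\le n}\mathrm E\left\{n^{-1}b^{\mathrm T}(\widehat\eta_s-\eta_s^*)\right\}^2\le\epsilon^2+L/n,\tag{5}$$
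*which tends to zero if $\epsilon=\epsilon_n\to0$ slowly enough.*

*Proof.* See Appendix A.2.

Thus each coefficient of a well-conditioned design is estimable even if there are a hundred covariates per observed event. For a correct model, $b^{\mathrm T}\eta_s^*=\sum_ib_i\log\mu_i$ is separable, and polynomial approximation would suffice. The difficulty lies in misspecification, under which each coordinate of $\eta_s^*$ may depend nonlinearly on all of $\mu$.

The theorem concerns one functional at a time. It does not assert that $\|\widehat\eta_s-\eta_s^*\|^2/n$ is small.

### 3.2 Optimal weights and consistency of the average

**Theorem 2** *Suppose that the responses are Poisson, Condition 1 holds and $\log S\le\sqrt n$. There is a sequence $\epsilon_n\to0$, depending only on $B$, such that the procedure with $\epsilon=\epsilon_n$ satisfies*
$$\frac{\mathrm{KL}^*(\widehat w)-\xi_n}{n}\to0,\qquad \frac{b_n^{\mathrm T}\{\widehat\eta(\widehat w)-\eta^\circ\}}{n}\to0\tag{6}$$
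*in probability, for every sequence of designs and every nonrandom sequence with $\|b_n\|^2\le n$.*

*Proof.* See Appendix A.3.

If $\xi_n/n$ is bounded away from zero, then $\mathrm{KL}^*(\widehat w)/\xi_n\to1$. If some candidate is correct and $X$ is well conditioned, each averaged coefficient converges to its true value. Neither conclusion restricts $p$.

The optimality here refers to the population divergence. The theorems of Zou et al. (2022) concern the realized prediction loss and the Euclidean error, in much lower dimension.

### 3.3 More covariates than observations

Now let $(x_i,y_i)$, $i\le n$, be i.i.d. copies of $(x,y)\in\mathbb R^p\times\mathbb R$ with unknown law $P$. Let $\psi$ be a known, continuously differentiable mean function with $\psi'>0$. Poisson regression has $\psi=\exp$, and logistic regression is also covered. Fix $C_0\ge1$.

**Condition 2** *For every unit vector $a$, $\mathrm E(a^{\mathrm T}x)^2\ge1/C_0$ and $\mathrm E(a^{\mathrm T}x)^4\le C_0$.*

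**Condition 3** *The equation $\mathrm E[x\{y-\psi(x^{\mathrm T}\beta^*)\}]=0$ has a solution with $\|\beta^*\|\le C_0$ and $\mathrm Ey^4+\mathrm E\psi(x^{\mathrm T}\beta^*)^4\le C_0$.*

These conditions allow overdispersion, a misspecified mean and general dependence among the covariates. The covariance matrix of $x$ is unknown and need not be consistently estimable. The next condition is used only to go beyond proportional dimension.

**Condition 4** *For every unit vector $a$, $\mathrm E\exp(|a^{\mathrm T}x|/C_0)\le2$.*

**Theorem 3** *Let $\epsilon\in(0,1]$, and write $\mathcal R(\widehat\beta)=\sup_{\|a\|=1}\mathrm E\{a^{\mathrm T}(\widehat\beta-\beta^*)\}^2$.*

*(a) For every $\kappa>0$ there are an estimator and a constant $L=L(\psi,C_0,\kappa,\epsilon)$ such that $\mathcal R(\widehat\beta)\le\epsilon^2+L/n$ whenever Conditions 2–3 hold and $p\le\kappa n$.*

*(b) There are an estimator and constants $L,d$, depending only on $(\psi,C_0,\epsilon)$, such that $\mathcal R(\widehat\beta)\le\epsilon^2+L(1+p/n)^d/n$ whenever Conditions 2–4 hold.*

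*Letting $\epsilon\to0$ slowly gives uniform consistency if $p=O(n)$ in case (a), and if $p\le n^{1+o(1)}$ in case (b).*

*Proof.* See Appendix A.4.

The estimators use the constants in the conditions, but no other information about $P$.

### 3.4 Limits of the results

Consider the design of $p$ group dummies with a fixed number $T$ of observations per group, so that $n=Tp$. Suppose that the mean is correctly specified, with group means $\lambda_j\in[1/2,1]$. Let $\theta=\mathbf 1^{\mathrm T}\eta^*/n=p^{-1}\sum_j\log\lambda_j$.

**Theorem 4** *(a) For Poisson responses in this design, every estimator satisfies*
$$\sup_\lambda\Pr\left(|\widehat\theta-\theta|\ge n^{-7/\log\log n}\right)\ge1/2-o(1).$$

*(b) For Bernoulli responses with the same means, no estimator of $\theta$ is uniformly consistent.*

*(c) In the setting of Section 3.3, let $\psi=\exp$ and $\delta>0$, and suppose that $p\ge n^{1+\delta}$ for infinitely many $n$. For some $C_0=C_0(\delta)$, no estimator of the intercept is uniformly consistent under Conditions 2–4. This holds even if the mean is correct and the other covariates are Gaussian.*

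*Proof.* See Appendix A.5.

Part (a) excludes a polynomial rate in Theorem 1. Part (b) shows that the distributional assumption of that theorem cannot simply be dropped. It is an incidental parameter problem of the kind studied by Neyman and Scott (1948) and Chamberlain (2010).

Part (c) and Theorem 3(b) give an exact boundary. In Poisson regression, uniform consistency under Conditions 2–4 is possible for every $C_0$ if and only if $\limsup\log p/\log n\le1$.

## 4 Conclusion

Under the boundedness and moment conditions above, individual coefficients of a Poisson regression remain estimable in proportional dimension. With a fixed design, the Poisson distribution makes this possible for any design and any form of mean misspecification. Under random sampling, no distributional model is needed, and $p$ may exceed $n$.

These results establish what is possible and are not a practical prescription. For fixed $\epsilon$, (3) uses a bounded number of multiplications by $H_s$, but that number and the constant $L$ grow extremely fast as $\epsilon$ decreases. Three questions remain open: the optimal rate in Theorem 1, whether four moments suffice up to $p=n^{1+o(1)}$, and which fixed designs permit consistency under unknown dispersion.

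## References

P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990, 2022.

S. Bonhomme, K. Jochmans, and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304, version of 2026.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041, 2011.

G. Chamberlain. Binary response models for panel data: Identification and information. *Econometrica*, 78:159–168, 2010.

L. H. Y. Chen. Poisson approximation for dependent trials. *Annals of Probability*, 3:534–545, 1975.

X. Chen, L. Liu, and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.

J. R. Cook and L. A. Stefanski. Simulation-extrapolation estimation in parametric measurement error models. *Journal of the American Statistical Association*, 89:1314–1328, 1994.

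I. J. Good and G. H. Toulmin. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika*, 43:45–63, 1956.

C. Gourieroux, A. Monfort, and A. Trognon. Pseudo maximum likelihood methods: Applications to Poisson models. *Econometrica*, 52:701–720, 1984.

J. Hausman, B. H. Hall, and Z. Griliches. Econometric models for count data with an application to the patents-R&D relationship. *Econometrica*, 52:909–938, 1984.

X. He and Q.-M. Shao. On parameters of increasing dimensions. *Journal of Multivariate Analysis*, 73:120–135, 2000.

H. M. Hudson. A natural identity for exponential families with applications in multiparameter estimation. *Annals of Statistics*, 6:473–484, 1978.

V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation. *Annals of Statistics*, 50:2386–2415, 2022.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems*, 31, 2018.

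G. Last. Stochastic analysis for Poisson processes. In *Stochastic Analysis for Poisson Point Processes*, pages 1–36. Springer, 2016.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

M. Lerasle and A. Roche. Finite sample behavior of the maximum likelihood estimator in the Poisson model under Gaussian design. arXiv:2609.34757, 2026.

L. Lin, F. Su, W. Mou, P. Ding, and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909, 2024.

D. S. Lubinsky. A survey of weighted polynomial approximation with exponential weights. *Surveys in Approximation Theory*, 3:1–105, 2007.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16:1–32, 1948.

N. L. Oliveira, J. Lei, and R. J. Tibshirani. Unbiased test error estimation in the Poisson means problem via coupled bootstrap techniques. arXiv:2212.01943, 2022.

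A. Orlitsky, A. T. Suresh, and Y. Wu. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113:13283–13288, 2016.

S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Annals of Statistics*, 16:356–366, 1988.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2:335–421, 2008.

P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116:14516–14525, 2019.

N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 24:3683–3710, 2018.

H. White. Maximum likelihood estimation of misspecified models. *Econometrica*, 50:1–25, 1982.

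L. Wu. A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields*, 118:427–438, 2000.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720, 2016.

J. Zou, W. Wang, X. Zhang, and G. Zou. Optimal model averaging for divergent-dimensional Poisson regressions. *Econometric Reviews*, 41:775–805, 2022.

## Appendix

### A.1 Lemmas

We use three known facts about a square-integrable function $G$ of a Poisson process $N$ with finite intensity $\pi$. Write $D_zG=G(N+\delta_z)-G(N)$.

**(P1)** (Chaos expansion and Mehler's formula; Last, 2016.) There is an orthogonal decomposition $G=\mathrm EG+\sum_{d\ge1}G_d$ with the following property. If $N'$ keeps each point of $N$ with probability $r$ and adds an independent Poisson process of intensity $(1-r)\pi$, then $\mathrm E\{G(N')\mid N\}=\mathrm EG+\sum_dr^dG_d$.

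**(P2)** (Poincaré inequality; Last, 2016.) $\mathrm{Var}(G)\le\mathrm E\int(D_zG)^2\,\pi(dz)$.

**(P3)** (Wu, 2000.) If always $|D_zG|\le\ell$ and $\int(D_zG)^2\pi(dz)\le\sigma^2$, then
$$\Pr(|G-\mathrm EG|>u)\le2\exp\left\{-\frac u{2\ell}\log\left(1+\frac{\ell u}{\sigma^2}\right)\right\}.$$

**Proof of Lemma 1.** *Step 1: extrapolation weights.* Fix $\delta\in(0,1)$. Let $T_J$ be the Chebyshev polynomial of degree $J$, and define $q_j$ and $r_j$ by
$$\sum_{j=0}^Jq_jz^j=\frac{T_J(e^{\delta/J}z)}{T_J(e^{\delta/J})},\qquad r_j=e^{-\delta j/J}\in[1-\delta,1].$$
We have $|T_J|\le1$ on $[0,1]$ and $T_J(u)\ge1+J^2(u-1)$ for $u\ge1$. Taking $z=1$ and $z=e^{-\delta d/J}$ gives
$$\sum_jq_j=1,\qquad\Big|\sum_jq_jr_j^d\Big|\le\frac1{1+\delta J}\quad\text{for all integers }d\ge1.\tag{A.1}$$

*Step 2: squaring a mean.* Let $G$ be a bounded complex-valued rule. Add a mark in $[0,1+\delta]$ and put
$$G'=\sum_jq_j\,G\big[[0,1]\big]\,G\big[[1-r_j,2-r_j]\big].$$
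The two windows in term $j$ overlap in length $r_j$. Applying (P1) to the real and imaginary parts, the expectation of their product is $(\mathrm EG)^2+\sum_{d\ge1}r_j^d\,\mathrm EG_d^2$. Since $\sum_d|\mathrm EG_d^2|\le\mathrm E|G|^2$, (A.1) yields
$$|\mathrm EG'-(\mathrm EG)^2|\le\frac{\mathrm E|G|^2}{1+\delta J}.\tag{A.2}$$

*Step 3: higher powers.* We claim the following for every $k\ge0$ and $\gamma\in(0,1]$, with $K=2^k$. There are weights summing to one and windows in $[0,1+\delta]^k$ such that, for every rule $f$ with $|f|\le1$,
$$G=\sum_\omega c_\omega\prod_{l=1}^Kf[A_{\omega,l}]\qquad\text{satisfies}\qquad|\mathrm EG-(\mathrm Ef)^K|\le\gamma.\tag{A.3}$$

For $k=0$, take $G=f$. For the induction step, take $G$ for level $k$ and accuracy $\gamma/4$. Then $|G|\le C=\sum_\omega|c_\omega|$, and $C$ does not depend on $f$. Choose $J$ with $C^2/(1+\delta J)\le\gamma/4$. By (A.2),
$$|\mathrm EG'-(\mathrm Ef)^{2K}|\le\frac\gamma4+\frac\gamma4\left(2+\frac\gamma4\right)\le\gamma.$$
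The rule $G'$ has the required form. Its weights are $q_jc_\omega c_{\omega'}$, and its windows are $A_{\omega,l}\times[0,1]$ and $A_{\omega',l}\times[1-r_j,2-r_j]$.

*Step 4: smooth functions.* Choose $K=2^k$ with $\|\phi'\|_\infty\sqrt{v/K}\le\epsilon/2$ for all $\phi\in\Phi$. Then choose $\delta$ with $(1+\delta)^k\le2$. Write $\phi(u)=\int e^{\mathrm i\zeta u}\widehat\phi(\zeta)\,d\zeta$, and choose $\gamma$ with $\gamma\int|\widehat\phi|\le\epsilon/2$ for all $\phi\in\Phi$.

Let $\bar g$ be the average of $K$ independent copies of $g$. For $f=e^{\mathrm i\zeta g/K}$, (A.3) reads
$$\Big|\sum_\omega c_\omega\mathrm Ee^{\mathrm i\zeta\bar g_\omega}-\mathrm Ee^{\mathrm i\zeta\bar g}\Big|\le\gamma.$$
Integrating against $\widehat\phi$ gives $|\mathrm E\phi\langle g\rangle-\mathrm E\phi(\bar g)|\le\epsilon/2$. Finally, $|\mathrm E\phi(\bar g)-\phi(\mathrm Eg)|\le\|\phi'\|_\infty\sqrt{v/K}\le\epsilon/2$. □

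For a fixed design, call an $\mathbb R^n$-valued rule $g$ *$\ell$-regular* if, at every configuration of points and for all $z$ and $b$,
$$\|D_zg\|\le\ell,\qquad\sum_{i=1}^n\int_\Omega(b^{\mathrm T}D_{(i,o)}g)^2\,\lambda(do)\le\ell^2\|b\|^2.\tag{A.4}$$
A count vector of exposure at most one is 1-regular.

**Lemma 2** *Let $g$ be $\ell$-regular.*

*(i) The rules $g[A]$ and $Hg$ are $\ell$-regular for any window $A$ and orthogonal projection $H$. If each $g_j$ is $\ell_j$-regular, then $\sum_jc_jg_j$ is $\sum_j|c_j|\ell_j$-regular.*

*(ii) The rule $\phi(g)$ is $(\|\phi'\|_\infty\ell+\|\phi''\|_\infty\ell^2)$-regular.*

*(iii) If $\max_i\mu_i\le e^B$, then $\mathrm{Var}(b^{\mathrm T}g)\le e^B\ell^2\|b\|^2$ and*
$$\Pr\{|b^{\mathrm T}(g-\mathrm Eg)|>u\|b\|\}\le2\exp\left\{-\frac u{2\ell}\log\left(1+\frac u{e^B\ell}\right)\right\}.$$

**Proof of Lemma 2.** Part (i) follows from the unit volume of a window, from $\|Hb\|\le\|b\|$, and from Minkowski's inequality. Part (iii) follows from (P2) and (P3). Square integrability holds because $\|g\|$ grows at most linearly in the number of points.

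For (ii), the first bound in (A.4) is immediate. Taylor's formula gives
$$b^{\mathrm T}D_z\phi(g)=\sum_jb_j\phi'(g_j)D_zg_j+R_z,\qquad|R_z|\le\|\phi''\|_\infty\sum_j|b_j|(D_zg_j)^2.$$
By (A.4) for the vector $(b_j\phi'(g_j))_j$, the first term has $L^2$ norm in $z$ at most $\|\phi'\|_\infty\ell\|b\|$. By the Cauchy–Schwarz inequality,
$$R_z^2\le\|\phi''\|_\infty^2\,\ell^2\sum_jb_j^2(D_zg_j)^2.$$
Applying (A.4) to each coordinate vector bounds the $L^2$ norm of $R_z$ by $\|\phi''\|_\infty\ell^2\|b\|$. □

### A.2 Proof of Theorem 1

We show by induction that $g_k$ is $\ell_k$-regular, with $\ell_k$ depending only on $(B,\epsilon)$. For $g_0=0$, take $\ell_0=1$. Given $\ell_k$, Lemma 2(iii) bounds the variance of each coordinate of $g_k$ by $v_k=e^B\ell_k^2$. This value fixes the scheme in step $k$. Since $\rho'$ and $\rho''$ are bounded, Lemma 2(i)–(ii) then provides $\ell_{k+1}$. The variance bound of the theorem follows with $L=v_{k_*}$.

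Let $m_k=\mathrm Eg_k$, which lies in the range of $H_s$. Applying Lemma 1 to each coordinate gives
$$m_{k+1}=m_k+\Lambda^{-1}H_s\{\mu-\rho(m_k)-e_k\},\qquad\|e_k\|\le\alpha\epsilon\sqrt n/2.$$
By (1) and Condition 1, $H_s\mu=H_s\rho(\eta_s^*)$. Also $\rho(m_k)-\rho(\eta_s^*)=W_k(m_k-\eta_s^*)$ for a diagonal matrix $W_k$ with entries in $[\alpha,\Lambda]$. Hence
$$m_{k+1}-\eta_s^*=H_s(I-W_k/\Lambda)(m_k-\eta_s^*)-\Lambda^{-1}H_se_k.$$
The matrix acting on $m_k-\eta_s^*$ has norm at most $1-\alpha/\Lambda$. Therefore
$$\|m_{k_*}-\eta_s^*\|\le(1-\alpha/\Lambda)^{k_*}B\sqrt n+\epsilon\sqrt n/2\le\epsilon\sqrt n.$$
Adding squared bias and variance gives (5). □

### A.3 Proof of Theorem 2

Fix $\epsilon$, and let $C$ denote constants that depend only on $B$. For every $w\in\mathcal W$, the rule $\widehat\eta(w)$ is $\ell_{k_*}$-regular and $\|\mathrm E\widehat\eta(w)-\eta^*(w)\|\le\epsilon\sqrt n$.

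Put $h_j=\phi_j\langle\widehat\eta(w)\rangle$ for $j=1,2$. By Lemma 1 and the Lipschitz continuity of $\phi_j$,
$$\|\mathrm Eh_j-\phi_j(\eta^*(w))\|\le C\epsilon\sqrt n.$$
The coordinates of $\eta^*(w)$ lie in $[-B,B]$, and $y'$ is independent of $h_2$. Thus
$$\Big|\mathrm E\mathcal C(w)-\mathrm{KL}^*(w)+\sum_i(\mu_i\log\mu_i-\mu_i)\Big|\le C\epsilon n.\tag{A.5}$$

Next,
$$\mathcal C(w)-\mathrm E\mathcal C(w)=\mathbf 1^{\mathrm T}(h_1-\mathrm Eh_1)-\mu^{\mathrm T}(h_2-\mathrm Eh_2)-h_2^{\mathrm T}(2y'-\mu).$$
The rules $h_j$ are regular and have bounded coordinates, with constants depending only on $(B,\epsilon)$. Apply Lemma 2(iii) to each term, conditioning on $h_2$ in the last. For large $n$, each term exceeds $\epsilon n$ in absolute value with probability at most $2\exp(-c\sqrt n\log n)$, where $c=c(B,\epsilon)>0$. The same holds for $b_n^{\mathrm T}(\widehat\eta_s-\mathrm E\widehat\eta_s)$.

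The grid has at most $S^m\le e^{m\sqrt n}$ points. Hence all these deviations are at most $\epsilon n$ simultaneously, except on an event whose probability tends to zero at a rate depending only on $(B,\epsilon)$. We work outside that event.

To compare the grid with the simplex, we use Maurey's sampling argument. Let $\tilde w$ be the empirical frequencies of $m$ independent draws from a minimizer of $\mathrm{KL}^*$. Then $\mathrm E\eta^*(\tilde w)=\eta^\circ$, and Taylor's formula gives
$$\mathrm E\,\mathrm{KL}^*(\tilde w)\le\xi_n+e^BB^2n/(2m).$$
Some grid point satisfies this bound. Together with (A.5), this gives $\mathrm{KL}^*(\widehat w)\le\xi_n+C\epsilon n$.

On $[-B,B]^n$, the divergence is strongly convex in the predictor with modulus $e^{-B}$. Since $\eta^\circ$ minimizes it over a convex set,
$$\|\eta^*(\widehat w)-\eta^\circ\|^2\le2e^B\{\mathrm{KL}^*(\widehat w)-\xi_n\}\le C\epsilon n.$$
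Moreover,
$$|b_n^{\mathrm T}\{\widehat\eta(\widehat w)-\eta^*(\widehat w)\}|\le\max_s|b_n^{\mathrm T}(\widehat\eta_s-\eta_s^*)|\le2\epsilon n.$$
Both quantities in (6) are therefore at most $C\sqrt\epsilon$ in absolute value. The exceptional probability is bounded in terms of $(n,B,\epsilon)$ alone, so a sufficiently slow sequence $\epsilon_n\to0$ gives (6). □

### A.4 Proof of Theorem 3

We construct a rule with $\nu=nP$ and exposure at most $1/2$. To compute it, draw its Poisson number of points and use that many observations. If this number exceeds $n$, return zero. By Chebyshev's inequality this has probability at most $2/n$, so it adds at most $2C_0^2/n$ to $\mathcal R$. It remains to bound the bias and covariance of the rule.

For a scalar random variable $f$, Condition 2 gives
$$\|\mathrm E(xf)\|\le C_0^{1/4}(\mathrm Ef^2)^{1/2}.\tag{A.6}$$

*Step 1: a contracting recursion.* Let $\mathcal B=\{\beta:\|\beta-\beta^*\|\le C_0+1\}$, $r_0=2C_0+1$ and $M_0=\sqrt2C_0r_0$. For $\beta\in\mathcal B$ and $\|a\|=1$,
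$$\mathrm E\big[(a^{\mathrm T}x)^21\{|x^{\mathrm T}\beta|>M_0\}\big]\le C_0r_0^2/M_0^2=1/(2C_0).$$
For $M\ge M_0$, let $\psi_M$ equal $\psi$ on $[-M,M]$ and extend it continuously by constants. Put $F(\beta)=\mathrm E[x\{\psi_M(x^{\mathrm T}\beta)-y\}]$.

For $\beta\in\mathcal B$, integration along the segment gives $F(\beta)-F(\beta^*)=W(\beta-\beta^*)$. Here $W$ is symmetric, with eigenvalues between
$$\alpha=\frac1{2C_0}\min_{|u|\le M_0}\psi'(u)\qquad\text{and}\qquad\Lambda=C_0^{1/2}\max_{|u|\le M}\psi'(u).$$
Note that $\alpha$ does not depend on $M$. Put $\gamma=\alpha\epsilon/6$.

By monotonicity, $|\psi(u)-\psi_M(u)|\le(|\psi(u)|+|\psi(0)|)1\{|u|>M\}$. By (A.6) and the fourth-moment bounds, we can therefore fix $M$, uniformly in $P$ and $p$, such that $\|F(\beta^*)\|\le\gamma$.

Next put $\tilde x=x1\{\|x\|^2\le R^2p\}$, $\tilde y=y1\{|y|\le R\}$ and
$$\tilde F(\beta)=\mathrm E[\tilde x\{\phi(\tilde x^{\mathrm T}\beta)-\tilde y\}].$$
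We choose $\phi$ to make $\mathrm E\{(\phi-\psi_M)(x^{\mathrm T}\beta)\}^2$ as small as desired, uniformly over $\|\beta\|\le r_0$ and $P$.

- In case (a), a smooth compactly supported $\phi$ suffices, by Chebyshev's inequality and the boundedness of $\psi_M$.
- In case (b), a polynomial suffices, by Condition 4. We use the classical fact that, for each $c>0$, every bounded continuous function is a limit of polynomials in the norm $\sup_u|f(u)|e^{-c|u|}$ (Lubinsky, 2007), with $c=1/(2C_0r_0)$.

Since $\Pr(\|x\|^2>R^2p)\le C_0^{1/2}/R^2$ and $\mathrm Ey^4\le C_0$, (A.6) lets us fix $\phi$ and $R$ with $\sup_{\mathcal B}\|\tilde F-F\|\le\gamma$.

Suppose now that $m_0=0$ and
$$\|m_{k+1}-m_k+\Lambda^{-1}\tilde F(m_k)\|\le\gamma/\Lambda.\tag{A.7}$$
While $m_k\in\mathcal B$, we have $\|m_{k+1}-\beta^*\|\le(1-\alpha/\Lambda)\|m_k-\beta^*\|+3\gamma/\Lambda$. By induction, $m_k\in\mathcal B$ for all $k$, and
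$$\|m_k-\beta^*\|\le(1-\alpha/\Lambda)^kC_0+\epsilon/2.$$
Fix $k_*$ such that the right side is at most $\epsilon$. We build rules $g_k$, starting from $g_0=0$, whose means satisfy (A.7). The estimator is $g_{k_*}$.

*Step 2: case (a).* Constants $C$ may depend on $(\psi,C_0,\kappa,\epsilon)$. Let $N_k$ be the process of a new mark space of exposure $t=2^{-k_*-1}$, and define
$$g_{k+1}=\mathrm{id}\langle g_k\rangle-\frac1{\Lambda nt}\sum_{(x,y)\in N_k}\tilde x\left\{\phi\langle\tilde x^{\mathrm T}g_k\rangle-\tilde y\right\}.\tag{A.8}$$
Suppose that $\mathrm{Cov}(g_k)\preceq(V_k/n)I$. Then $\mathrm{Var}(\tilde x^{\mathrm T}g_k)\le R^2\kappa V_k$ for every fixed $\tilde x$. Use the scheme of Lemma 1 with this variance bound and accuracy $\gamma C_0^{-1/4}$. Independence of $N_k$ and (A.6) then give (A.7).

To close the induction, we show that any fixed choice of schemes in the first $k$ steps gives $\mathrm{Cov}(g_k)\preceq(C/n)I$.

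The mark space of $g_k$ is a disjoint union of $k$ layers, where layer $j$ descends from the space added in forming $g_j$. Computing $g_k$ involves a bounded number of evaluations of $g_j$, and these use only layers $1,\dots,j$. Stack them in a vector $Z_j$. By (A.8), each block of $Z_j$ is a fixed linear combination of the blocks of $Z_{j-1}$, plus a sum
$$n^{-1}\sum_{z\in\text{layer }j}\tilde x\,\chi(z,Z_{j-1}).$$
The scalar $\chi$ is bounded. It depends on $Z_{j-1}$ only through the inner products of its blocks with $\tilde x$, and has bounded first and second derivatives in them. Each layer has intensity $nP$ times a mark measure of mass at most one, and $\|\tilde x\|^2\le Cn$.

We claim that $\mathrm{Var}\{f(Z_j)\}\le C/n$ for every $C^2$ function $f$ whose gradient and Hessian have norms at most one. This is trivial for $Z_0=0$.

For the induction step, condition on $Z_{j-1}$. Adding a point $z$ to layer $j$ changes $f(Z_j)$ by at most
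$$Cn^{-1}\sum_l|\tilde x^{\mathrm T}\nabla_lf(Z_j)|+Cn^{-2}\|\tilde x\|^2,$$
where $l$ indexes blocks. By (P2) and Condition 2, the conditional variance is at most $C/n$.

It remains to treat $\bar f(v)=\mathrm E\{f(Z_j)\mid Z_{j-1}=v\}$. Let $\dot Z_j$ and $\ddot Z_j$ be the first two derivatives of $Z_j$ in $v$ along a unit vector with blocks $u_l$. The corresponding derivatives of $\chi$ are bounded by $C\sum_l|\tilde x^{\mathrm T}u_l|$ and $C\sum_l|\tilde x^{\mathrm T}u_l|^2$.

For any nonrandom function with $|\chi_1(z)|\le\chi_2(x)$, the mean and variance of a Poisson sum give
$$\mathrm E\Big\|n^{-1}\sum_z\tilde x\chi_1(z)\Big\|^2\le C\,\mathrm E\chi_2^2+n^{-1}\mathrm E(\|\tilde x\|^2\chi_2^2)\le C\,\mathrm E\chi_2^2.$$
By the fourth-moment bound, $\mathrm E\|\dot Z_j\|^2+\mathrm E\|\ddot Z_j\|^2\le C$. Differentiation under the expectation is justified because the number of points has all moments. The chain rule then shows that $\bar f$ has gradient and Hessian bounded by $C$. The induction hypothesis gives $\mathrm{Var}\{\bar f(Z_{j-1})\}\le C/n$, and the law of total variance proves the claim. Taking $f$ linear proves (a).

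*Step 3: case (b).* Write $\phi(u)=\sum_{l=0}^Da_lu^l$ with $D\ge1$. Let $g^{(1)},\dots,g^{(D)}$ be copies of $g_k$ on disjoint mark spaces, and define
$$g_{k+1}=g^{(1)}-\frac1{\Lambda nt}\sum_{(x,y)\in N_k}\tilde x\Big\{\sum_{l=0}^Da_l\prod_{j=1}^l\tilde x^{\mathrm T}g^{(j)}-\tilde y\Big\}.$$
Here $N_k$ is new and has exposure $t=(D+1)^{-k_*}/2$. The means satisfy (A.7) with zero error, so $\|m_k\|\le r_0$.

Put $\kappa=1+p/n$, and let $C$ now depend only on $(\psi,C_0,\epsilon)$. Suppose that $\mathrm{Cov}(g_k)\preceq(V_k/n)I$ with $V_k\ge1$. For fixed $\tilde x$, we have $\mathrm{Var}(\tilde x^{\mathrm T}g_k)\le R^2\kappa V_k$. By Condition 4, all moments of $a^{\mathrm T}x$ and $x^{\mathrm T}m_k$ are bounded for $\|a\|=1$. Hence the expected conditional variance of $a^{\mathrm T}g_{k+1}$, given the copies, is at most $C(\kappa V_k)^D/n$.

The centered conditional mean is $a^{\mathrm T}(g^{(1)}-m_k)$ plus a bounded linear combination of terms
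$$\int f(x)\prod_{j\in\mathcal J}\tilde x^{\mathrm T}(g^{(j)}-m_k)\,dP,\qquad f(x)=(a^{\mathrm T}\tilde x)(\tilde x^{\mathrm T}m_k)^{l-|\mathcal J|},$$
with $\emptyset\ne\mathcal J\subset\{1,\dots,l\}$. Condition on all copies but one in $\mathcal J$, use the covariance bound for that copy, and apply (A.6). This bounds the second moment of the term by
$$C(V_k/n)(R^2\kappa V_k)^{|\mathcal J|-1}\,\mathrm Ef^2.$$
We may therefore take $V_{k+1}=C(\kappa V_k)^D$. After $k_*$ steps, $V_{k_*}\le L\kappa^d$, which proves (b). □

### A.5 Proof of Theo 4

Parts (a) and (b) use moment-matching priors, as in Lepski et al. (1999) and Wu and Yang (2016). For an integer $J$, let $\pi_0$ and $\pi_1$ put mass $2^{1-J}\binom Jl$ at $1/2+l/(2J)$, for even and odd $l\in\{0,\dots,J\}$ respectively.

By the integral formula for finite differences, $\int f\,d(\pi_0-\pi_1)$ equals $\pm2(4J)^{-J}$ times an average of $f^{(J)}$ over $[1/2,1]$. The averaging measure does not depend on $f$. The pri therefore have equal moments of order below $J$, and
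$$\Delta_J=\Big|\int\log\lambda\,d(\pi_0-\pi_1)\Big|\ge\frac{2(J-1)!}{(4J)^J}\ge e^{-3J}.$$
If the $\lambda_j$ are drawn independently from either prior, $\theta$ has variance at most $1/p$.

Suppose that $p\Delta_J^2\to\infty$ and that the two marginal laws of the data have total variation distance $o(1)$. Compare $\widehat\theta$ with the midpoint of the two prior means of $\theta$. The two error probabilities of this test sum to at least $1-o(1)$, so
$$\sup_\lambda\Pr(|\widehat\theta-\theta|\ge\Delta_J/4)\ge1/2-o(1).\tag{A.9}$$

For (a), the group totals are sufficient. The $J$th derivative in $\lambda$ of the Poisson$(T\lambda)$ probability vector has $\ell_1$ norm at most $(2T)^J$. The total variation distance is thus at most $p\{T/(2J)\}^J$, which tends to zero for $J=\lceil2\log n/\log\log n\rceil$. Also $\Delta_J/4\ge n^{-7/\log\log n}$ for large $n$, so (A.9) proves (a).

For (b), take $J=T+1$. The probability of each outcome within a group is a polynomial of degree at most $T$ in $\lambda$. The marginal laws coincide, and (A.9) holds with a fixed $\Delta_J$.

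For (c), we use the following result of Verzelen and Gassiat (2018). Observe $n$ i.i.d. pairs with $u=x^{\mathrm T}\gamma+e$, where $x\sim N(0,\Sigma)$ has dimension $p$ and $e$ is an independent centered normal variable. For every $\delta'>0$ there is an $M$ with the following property. If $n^{1+\delta'}/p\to0$, the minimax squared error for $\tau=\mathrm{Var}(x^{\mathrm T}\gamma)/\mathrm{Var}(u)$ is bounded away from zero, when $\gamma$ and $\mathrm{Var}(e)$ are unknown and $\Sigma$ is unknown with spectrum in $[1/M,M]$.

Apply this with $\delta'=\delta/2$, sample size $2n$ and dimension $p-1$, along the given subsequence. From the first $n$ pairs, compute $\widehat\sigma^2=n^{-1}\sum_iu_i^2$. Then $v=\mathrm{Var}(u)/\widehat\sigma^2\to1$ in probability, uniformly in the parameters. For the remaining pairs, draw $y_i$ from the Poisson distribution with mean $\exp(u_i/\widehat\sigma)$. Given $\widehat\sigma$,
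$$\mathrm E(y\mid x)=\exp\left\{v(1-\tau)/2+x^{\mathrm T}\gamma/\widehat\sigma\right\}.$$
When $v\le2$, this correctly specified regression on $(1,x)$ satisfies Conditions 2–4 with $C_0$ depending only on $M$. If an intercept estimator $\widehat\beta_0$ were uniformly consistent, then $1-2\widehat\beta_0$, truncated to $[0,1]$, would estimate $\tau$ with uniformly vanishing squared error. This contradicts the cited result. □
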